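\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,hyperref}
\newcommand{\C}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\dist}{\mathrm{dist}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{dfn}{Definition}

\title{Testing quantum states is as hard as learning them}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that testing and learning are polynomially equivalent for every well-separated class of pure states. Let $\C$ be any set of $n$-qubit states with pairwise fidelity at most $1/2$. If $t$ copies suffice to test membership in $\C$ to a small constant accuracy, then $\log|\C|\le \poly(n,t)$, and so $\poly(n,t)$ copies suffice to learn $\C$. No algebraic structure is assumed. The tester may use entangled measurements, have two-sided error, and receive polynomially many unentangled proofs. This proves the conjecture of Alrabiah, Arunachalam, Grewal and Wright that there is no dense family of testable states. For real amplitudes no separation is needed: the phase states of an arbitrary class of Boolean functions are testable with $\poly(n,1/\eps)$ copies if and only if they are learnable with $\poly(n,1/\eps)$ copies. For the phase states of linear codes we determine the exponent. A $t$-copy tester yields an $O(nt^2)$-copy learner, and the square is necessary.
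\end{abstract}

\section{Introduction}

Given copies of an unknown quantum state and a class $\C$ of pure states, there are two basic tasks. In \emph{learning}, the state is promised to lie in $\C$ and must be identified. In \emph{testing}, one only has to decide whether it lies in $\C$ or is far from all of $\C$. The sample complexity of either task is the number of copies it consumes.

A central example is given by the phase states
\[
|\psi_f\ra=2^{-n/2}\sum_{x\in\{0,1\}^n}(-1)^{f(x)}|x\ra .
\]
Arunachalam, Bravyi, Dutt and Yoder~\cite{ABDY} proved that $\Theta(n^{d-1})$ copies are needed to learn $\psi_f$ when $f$ is a polynomial of fixed degree $d$. They obtained a tester by first learning the state and then checking the hypothesis, and asked whether testing can be done with far fewer copies. There were reasons to hope so. Classically, degree $d$ can be tested with a number of queries independent of $n$~\cite{AKKLR}, and there are locally testable codes with doubly exponentially many codewords of length $2^n$. Stabilizer states can be tested with $O(1)$ copies~\cite{GNW}, although learning them takes $\Theta(n)$.

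Alrabiah, Arunachalam, Grewal and Wright~\cite{AAGW} recently showed that testing degree-$d$ phase states needs $\Omega\big(\binom{\lfloor n/2\rfloor}{\lfloor (d-1)/2\rfloor}\big)$ copies. Their method applies to linear codes whose duals correct many random errors. It leaves open whether some other family of states could play the role of a locally testable code, and they made two conjectures. The first is that testing and learning have the same sample complexity for every linear code~\cite[Conjecture~1.9]{AAGW}. The second is that there is no \emph{dense family of testable states}: no set of $2^{2^n}$ states on $\poly(n)$ qubits, with pairwise fidelity at most $1/2$, can be tested with $\poly(n,1/\eps)$ copies~\cite[Conjecture~1.10]{AAGW}. Such a family is what the natural attempt to prove $\mathsf{QMA}(2)=\mathsf{NEXP}$ requires.

In this work we prove the second conjecture in a stronger form. We also show that the first is false as stated, but true up to a square and a factor of $n$.

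\subsection{Summary of contributions and applications}

A state is \emph{$\eps$-far} from $\C$ if its fidelity $|\la\phi|\psi\ra|^2$ with every $\psi\in\C$ is at most $1-\eps$. An \emph{$\eps$-tester} distinguishes members of $\C$ from $\eps$-far pure states. A set is \emph{$\sigma$-separated}, for $0<\sigma\le1$, if distinct members have fidelity at most $1-\sigma$. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\C$ be a $\sigma$-separated set of $n$-qubit states. Suppose that $\C$ has a $(\sigma/100)$-tester that uses $t$ copies and, optionally, unentangled proofs of $s$ qubits in total. Then
\[
\log|\C|\le \poly(n,s,t,1/\sigma).
\]
In particular, $\C$ can be learned exactly from $\poly(n,s,t,1/\sigma)$ copies using separable measurements.
\end{theorem}

Some hypothesis on $\C$ is necessary. Bipartite product states are testable with $O(1)$ copies~\cite{HM}, but need exponentially many copies to learn. For real states, which include all binary phase states, we can drop the separation.

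\begin{theorem}\label{thm:real}
There is a constant $c_0>0$ with the following property. Let $\C$ be any set of $n$-qubit states with real amplitudes, and let $0<\sigma\le1$. If $\C$ has a $(c_0\sigma/n^2)$-tester that uses $t$ copies, then $\C$ can be learned to fidelity $1-3\sigma$ from $\poly(n,t,1/\sigma)$ copies using separable measurements.
\end{theorem}

The polynomials above have large degree. For linear codes we find the right one. Let $\cF$ be an additive group of functions $f:[N]\to\ZZ_q$, with $N\le 2^n$, and let $|\psi_f\ra=N^{-1/2}\sum_x e^{2\pi i f(x)/q}|x\ra$.

\begin{theorem}\label{thm:linear}
Fix $\delta>0$. If $\{\psi_f:f\in\cF\}$ has an $\eps$-tester that uses $t$ copies, then $O(nt^2)$ copies of $\psi_f$ suffice to output $g\in\cF$ with $\EE|\la\psi_f|\psi_g\ra|^2\ge1-\eps-\delta$.

For $\cF=\ZZ_2^N$ there is an $\eps$-tester that uses $O(\sqrt N/\eps)$ copies, while learning to expected fidelity $1/2$ needs $\Omega(N)$ copies.
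\end{theorem}

\begin{table}[h]
\centering\small
\begin{tabular}{|c|c|c|}
\hline
Class & Consequence of a $t$-copy tester & Reference\\ \hline
Degree-$d$ phase states, fixed $d$ & $t=\Omega(n^{\lfloor (d-1)/2\rfloor})$ & \cite{AAGW}\\ \hline
Any separated class, proofs of $s$ qubits & learnable from $\poly(n,s,t)$ copies & Theorem~\ref{thm:main}\\ \hline
Any real class, $\eps=\Theta(1/n^2)$ & learnable from $\poly(n,t)$ copies & Theorem~\ref{thm:real}\\ \hline
Any linear code & learnable from $O(nt^2)$ copies & Theorem~\ref{thm:linear}\\ \hline
\end{tabular}
\caption{Prior work (first row) and our results, for constant separation and learning accuracy.}
\end{table}

\paragraph{Boolean functions.} Theorem~\ref{thm:real} is a converse to testing by learning. For every class of Boolean functions, the phase states are testable with polynomially many copies exactly when they are learnable with polynomially many copies.

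\paragraph{Quantum complexity.} A single quantum proof is known not to help in testing states~\cite{JMSW}. Theorem~\ref{thm:main} shows that unentangled proofs do not help either, when the class is separated. A verifier therefore cannot force unentangled provers to encode an exponentially long string in a state code of constant distance, whichever code and auxiliary proofs are used.

\subsection{Proof sketch}

Let $S_T$ be the entropy of $T$ copies of a random member of a separated set. If the set is very large, then $S_T$ must keep growing at a constant rate. We show that a tester forces this growth to slow down at some $T=\poly(n,t)$.

\paragraph{Curved points.} The acceptance probability $p$ of an $\eps$-tester falls from $2/3$ to $1/3$ within distance about $\sqrt\eps$ of each $\psi\in\C$. A maximum principle then gives a nearby state $\phi$ where $p$ has gradient $O(1/\sqrt\eps)$ and curvature $\Omega(1/\eps)$ in every complex direction. Moving $\phi$ slightly rotates the direction $w$ of the gradient about $1/\sqrt\eps$ times as much. Yet $w$ is itself a state of only $n$ qubits, and it can be computed from copies of $\phi$.

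\paragraph{Adding copies.} We use a recovery map to extend $T-m$ copies of $\phi$ to $T$ registers. Some of these registers will be defective. Since $w$ carries at most $n$ bits of entropy, the chain rule lets us choose $T$ so that the map disturbs the correlation with $w$ by only $O(nm/T)$. On the other hand, each defect outside a low-dimensional subspace disturbs it by $\Omega(1/(\eps T))$. So there are $O(\eps nm)$ such defects. Each accounts for at most $n$ bits, which gives $S_T-S_{T-m}=O(\eps n^2m)$. This suffices when $\eps\ll1/n^2$.

\paragraph{Constant accuracy.} For constant $\eps$, the accepted states near $\psi$ form a cluster of constant size. A list of accepted states whose variance is nearly maximal determines the center of the cluster to high accuracy, and the variance can be measured by swap tests. We attach such a list, with its proofs, to the center as a component of small weight. This produces a new family to which the previous argument applies.

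\paragraph{Related techniques.} Choosing a block of small conditional mutual information is familiar from information-theoretic de Finetti theorems~\cite{BCY,BH}. Counting defects relative to a product state is the usual Bogoliubov expansion for bosons~\cite{LNSS}. Certifying a center by a short list is the idea behind core-sets for enclosing balls~\cite{BC}. The proof of Theorem~\ref{thm:linear} is independent of the rest. It adapts the square-root rounding of Barak, Kelner and Steurer~\cite{BKS}, also used in~\cite{GJ,LW}, to the syndrome description of phase states in~\cite{AAGW}. The matching tester uses a birthday argument in the spirit of~\cite{ABDFS}.

\subsection{Open questions}

\emph{The exponent.} Does the bound $O(nt^2)$ hold for all separated classes? Stabilizer states show that the factor $n$ would be needed.

\emph{Real classes at constant accuracy.} Can the factor $1/n^2$ in Theorem~\ref{thm:real} be removed?

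\emph{Runtime.} Our results concern sample complexity only. They do not give efficient learners, and they do not give an upper bound on $\mathsf{QMA}(2)$.

\paragraph{Organization.} Section~\ref{sec:prelim} contains definitions and standard tools. Section~\ref{sec:small} treats testers of inverse-polynomial accuracy and proves Theorem~\ref{thm:real}. Section~\ref{sec:const} proves Theorem~\ref{thm:main}, and Section~\ref{sec:linear} proves Theorem~\ref{thm:linear}. Section~\ref{sec:app} gives applications.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
A state is a unit vector, up to phase, in a space $\cH$ of dimension at most $2^n$, where $n\ge1$. The function $\dist(\phi,\psi)=\sqrt{1-|\la\phi|\psi\ra|^2}$ is a metric. We write $P_V$ for the projector onto a subspace $V$, and $\Sym^T$ for the symmetric subspace of $\cH^{\otimes T}$. Logarithms and entropies are natural. Implied constants are absolute, except for the dependence on $\delta$ in Theorem~\ref{thm:linear}.

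\subsection{Testers}
A $t$-copy test is an operator $0\preceq E\preceq I$ on $\cH^{\otimes t}$. Its acceptance probability is $p(\phi)=\la\phi^{\otimes t}|E|\phi^{\otimes t}\ra$. It is an $\eps$-tester for $\C$ if $p\ge2/3$ on $\C$ and $p\le1/3$ on all states that are $\eps$-far from $\C$. Adding unused copies does not change $p$. Neither does compressing $E$ to $\Sym^t$, so we assume that multiplying $E$ on either side by a permutation of the factors leaves it unchanged.

A tester \emph{with proofs of $s$ qubits} also receives $t$ copies of an $s$-qubit state $\pi$, and accepts with probability $p(\phi,\pi)$. Each $\psi\in\C$ must have $p(\psi,\pi)\ge2/3$ for some $\pi$. Each $\eps$-far $\phi$ must have $p(\phi,\pi)\le1/3$ for all $\pi$. This model covers up to $t$ unentangled provers: let $\pi$ be the tensor product of their proofs, and read the $i$th proof from the $i$th copy.

\subsection{Useful lemmas}

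\begin{fact}[\cite{HKP}]\label{fact:shadow}
The fidelities of an unknown $n$-qubit state with $r$ known pure states can all be estimated to additive error $\delta$, with probability $0.99$, by separable measurements on $O(\log(2r)/\delta^2)$ copies.
\end{fact}

We use the following form of the Fawzi--Renner theorem~\cite{FR}. Inverses are taken on supports.

\begin{fact}[\cite{Wilde,JRSWW}]\label{fact:petz}
For every density matrix $\rho_{WAB}$ there is a real $r$ such that the map
\[
\mathcal R(X)=\Gamma(X\otimes I_B)\Gamma^\dagger,\qquad \Gamma=\rho_{AB}^{(1+ir)/2}\big(\rho_A^{-(1+ir)/2}\otimes I_B\big),
\]
from $A$ to $AB$ satisfies $\|\sqrt{\rho_{WAB}}\sqrt\tau\|_1^2\ge e^{-I(W:B|A)}$, where $\tau=(\mathrm{id}_W\otimes\mathcal R)(\rho_{WA})$.
\end{fact}

The map $\mathcal R$ is a channel on the support of $\rho_A$, and $\mathcal R(\rho_A)=\rho_{AB}$. By Uhlmann's theorem, $\rho_{WAB}$ and $\tau$ have purifications at squared Euclidean distance at most $I(W:B|A)$. Hence, for $0\preceq M\preceq I$,
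\begin{equation}\label{eq:transfer}
\Tr(M\tau)\le2\Tr(M\rho_{WAB})+2I(W:B|A).
\end{equation}

For a finite set $\cP$ of states, let $\rho_j=\EE_{\phi\in\cP}|\phi\ra\la\phi|^{\otimes j}$ with $\phi$ uniform, and let $S_j$ be the entropy of $\rho_j$.

\begin{lemma}\label{lem:growth}
If $\cP$ is $\sigma$-separated and $S_T-S_{T-m}\le\sigma m/2$ for some $1\le m\le T$, then $\log|\cP|\le2nT+3$.
\end{lemma}
\begin{proof}
By strong subadditivity, $S_j$ is concave in $j$. Also $S_j\le nj$. So $S_j\le nT+\sigma j/2$ for all $j$. Take $j=\lceil\sigma^{-1}\log|\cP|\rceil$. Then $\Tr\rho_j^2\le1/|\cP|+(1-\sigma)^j\le2/|\cP|$, and therefore
\[
\log|\cP|-\log2\le S_j\le nT+\tfrac12\log|\cP|+\tfrac12.\qedhere
\]
\end{proof}

\section{Testers of inverse-polynomial accuracy}\label{sec:small}

In this section we prove the following bound. It needs the test to be sound only near each state.

\begin{prop}\label{prop:local}
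There is a constant $c_0>0$ with the following property. Let $\cP$ be $\sigma$-separated, let $\eps\le c_0\sigma/n^2$, and let $p$ be the acceptance probability of a $t$-copy test. Suppose that every $\psi\in\cP$ has $p(\psi)\ge2/3$ and satisfies one of the following.
\begin{enumerate}
\item[(I)] $p(\phi)\le1/3$ whenever $|\la\psi|\phi\ra|^2=1-4\eps$.
\item[(R)] $\psi$ is real, and $p(\phi)\le1/3$ whenever $|\sum_x\phi_x^2|^2=1-4\eps$.
\end{enumerate}
Then $\log|\cP|=O\big(n(t+1/\eps)^{10}\big)$.
\end{prop}

We take $c_0$ sufficiently small, in particular $c_0\le1/1024$. By adding unused copies, we assume $t\ge1/\eps$.

\subsection{Curved points}

Let $g$ be a smooth real function of a state. At each $\phi$ there are a vector $\nabla g\in\phi^\perp$ and a Hermitian operator $L_g$ on $\phi^\perp$, the Levi form, such that for unit $\chi\perp\phi$ and $z\in\mathbb C$,
\[
g\Big(\frac{\phi+z\chi}{\sqrt{1+|z|^2}}\Big)=g(\phi)+2\,\mathrm{Re}\big(\bar z\la\chi|\nabla g\ra\big)+|z|^2\la\chi|L_g|\chi\ra+\mathrm{Re}(a_\chi z^2)+O(|z|^3)
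\]
for some number $a_\chi$. Both are linear in $g$. At a local maximum $\nabla g=0$, and averaging over the phase of $z$ shows that $L_g\preceq0$.

For the test $E$, put $Q=I-|\phi\ra\la\phi|$ and $E_\phi=(I\otimes\la\phi|^{\otimes t-1})E(I\otimes|\phi\ra^{\otimes t-1})$. Expanding $(\phi+z\chi)^{\otimes t}$ gives
\begin{equation}\label{eq:derivs}
\nabla p=t\big(E_\phi\phi-p(\phi)\phi\big),\qquad L_p=t^2QE_\phi Q-t\,p(\phi)Q.
\end{equation}

\begin{dfn}
A state $\phi$ is \emph{curved} if $\|\nabla p\|\le\frac1{2\sqrt\eps}$ and $L_p\preceq-\frac1{32\eps}Q$ at $\phi$.
\end{dfn}

\begin{lemma}\label{lem:curved}
For every $\psi\in\cP$ there is a curved state $\phi$ with $\dist(\phi,\psi)\le\sqrt\sigma/4$.
\end{lemma}
\begin{proof}
Let $F(\phi)=|\la\psi|\phi\ra|^2$. Let $G=F$ in case (I), and $G(\phi)=|\sum_x\phi_x^2|^2$ in case (R). In both cases $G(\psi)=1$ and $G=|h|^2$, where $h$ is a homogeneous polynomial of degree $r\in\{1,2\}$. The derivative $h'$ of $h$ at $\phi$ in a unit direction $\chi\perp\phi$ is $\la\psi|\chi\ra$ or $2\la\bar\phi|\chi\ra$, so $|h'|^2\le r^2(1-G)$. Moreover $\la\chi|L_G|\chi\ra=|h'|^2-rG$. On the region $G\ge1-4\eps$ we therefore have
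\[
\|\nabla G\|\le4\sqrt\eps,\qquad L_G\preceq-\tfrac34Q,\qquad\|\nabla F\|\le\sqrt{1-F},\qquad L_F\succeq-Q.
\]
Put $\lambda=1/(16\eps)$ and $\kappa=16/\sigma\le\lambda/4$. Let $\phi$ maximize
\[
J=p+\lambda(1-G)-\kappa(1-F)
\]
over this region. We have $J(\psi)\ge2/3$, while $J\le1/3+1/4$ wherever $G=1-4\eps$. So $\phi$ is an interior point. Also $\kappa(1-F(\phi))\le1+1/4-2/3<1$, which gives the distance bound. Finally, $\nabla J=0$ and $L_J\preceq0$ give
\[
\|\nabla p\|\le4\lambda\sqrt\eps+\kappa\sqrt\sigma/4\le\frac1{2\sqrt\eps},\qquad L_p\preceq\lambda L_G-\kappa L_F\preceq-\frac\lambda2Q.\qedhere
\]
\end{proof}

\subsection{Computing the gradient from copies}

Set
\[
m=t^4,\qquad K=\lceil m/\eps\rceil\le t^5,
\]
and let $T$ be any integer with $t^{10}\le T\le2t^{10}$. Write $E_S$ for $E$ acting on the set $S$ of factors of $\cH^{\otimes T}$. Define
\[
D=t\Big(\mathop{\EE}_{|S|=t-1}E_{\{1\}\cup S}-\mathop{\EE}_{|S|=t}E_S\Big),
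\]
where $S$ is a uniformly random subset of $\{2,\dots,T\}$ of the stated size. This operator depends only on the test.

Now fix a curved state $\phi$, and write $u=\nabla p$ and $L=L_p$. We say that a factor is a \emph{defect} if it lies in $\phi^\perp$. The number of defects is the operator $\cN=\sum_jQ_j$. For a subspace $V\subseteq\phi^\perp$, let $\cN_V=\sum_j(P_V)_j$, which commutes with $\cN$. Let $\Pi$ project onto at most $K$ defects among the factors $2,\dots,T$. An operator on $\cH$ written without a factor index acts on the first factor.

\begin{lemma}\label{lem:linear}
There is a subspace $U\subseteq\cH$ of codimension at most $t^2+2$, orthogonal to $\phi$ and $u$, such that for all $\Psi\in\Sym^T$ with $\|\Psi\|\le1$:
\begin{enumerate}
\item[(a)] $\|D\phi^{\otimes T}-u\otimes\phi^{\otimes T-1}\|^2=O(m/T)$;
\item[(b)] $\|\Pi D\Psi\|\le1/\sqrt\eps$;
\item[(c)] $\|P_U\Pi(D-L)\Psi\|^2=O(K/T)$.
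\end{enumerate}
\end{lemma}
\begin{proof}
Let $b=(Q\otimes Q\otimes\la\phi|^{\otimes t-2})E\phi^{\otimes t}\in\cH\otimes\cH$. Since $E\phi^{\otimes t}$ is symmetric and has norm at most one, $\|b\|^2\le1/\binom t2$. Let $U$ be the orthogonal complement of $\phi$, $u$ and the (at most) $t^2$ leading left Schmidt vectors of $b$. Then $b'=(P_U\otimes I)b$ has a Schmidt decomposition $\sum_is_i\,e_i\otimes f_i$ with $f_i\perp\phi$ and $s_i^2\le\|b\|^2/t^2$.

\emph{Part (a).} The vector $E_{\{1\}\cup S}\phi^{\otimes T}-E_\phi\phi\otimes\phi^{\otimes T-1}$ has norm at most one. It has a defect in $S$ and none in $\{2,\dots,T\}\setminus S$. Disjoint sets $S$ therefore give orthogonal vectors. Two random sets meet with probability at most $t^2/(T-1)$, which thus bounds the squared norm of the average. The same holds for $E_S\phi^{\otimes T}-p(\phi)\phi^{\otimes T}$. Part (a) follows from Eq.~\eqref{eq:derivs}.

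\emph{Reductions for (b) and (c).} Both $\Pi D$ and $\Pi L$ annihilate vectors with more than $K+t+1$ defects. So we may assume that $\Psi$ has at most $2K$ defects. The vectors in (b) and (c) are symmetric in the factors $2,\dots,T$. It suffices to bound their inner product with a unit vector $\Phi=\Pi\Phi$ that has the same symmetry. For such $\Phi$,
\begin{equation}\label{eq:two}
\la\Phi|D|\Psi\ra=t\la\Phi|E_{\{1,\dots,t\}}|\Psi\ra-t\la\Phi|E_{\{2,\dots,t+1\}}|\Psi\ra.
\end{equation}
Let $\theta=8tK/T=O(t^{-4})$. Fix a set of at most $t+1$ factors. By symmetry and a union bound, the part of $\Psi$ with at least one defect in this set has norm at most $\sqrt\theta$, and the part with at least two has norm at most $\theta$. The same is true of $\Phi$ if the set avoids the first factor.

\emph{Part (b).} Remove from $\Psi$ the part with a defect in $\{1,\dots,t+1\}$, and from $\Phi$ the part with a defect in $\{2,\dots,t+1\}$. This changes Eq.~\eqref{eq:two} by $O(t\sqrt\theta)=O(1/t)$. Between the remaining vectors, the operator in Eq.~\eqref{eq:two} acts as $|u\ra\la\phi|$ on the first factor. So the norm is at most $\|u\|+O(1/t)\le1/\sqrt\eps$.

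\emph{Part (c).} We may also assume $P_U\Phi=\Phi$, and hence $Q\Phi=\Phi$. In the last term of Eq.~\eqref{eq:two} we can then replace $\Psi$ by $Q\Psi$. This vector has norm at most $\sqrt{2K/T}\le\sqrt{\theta/t}$, and its part with a defect in $\{2,\dots,t+1\}$ has norm at most $\theta$. Therefore
\begin{equation}\label{eq:second}
\la\Phi|E_{\{2,\dots,t+1\}}|\Psi\ra=p(\phi)\la\Phi|Q|\Psi\ra+O(\theta).
\end{equation}
For the other term, write $E$ for $E_{\{1,\dots,t\}}$. Let $\Psi_j$ be the part of $\Psi$ with $j$ defects in $\{1,\dots,t\}$, and $\Phi_j$ the part of $\Phi$ with $j$ defects in $\{2,\dots,t\}$. Then
\[
\la\Phi|E|\Psi\ra=\la\Phi_0|E|\Psi_0\ra+\la\Phi_0|E|\Psi_1\ra+\la\Phi_1|E|\Psi_0\ra+O(\theta).
\]
The first term is zero, because $E_\phi\phi$ lies in the span of $\phi$ and $u$. In the second, the $t$ positions of the defect contribute equally, since $\Psi$ is symmetric and $E$ absorbs permutations. Thus
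\begin{equation}\label{eq:first}
\la\Phi_0|E|\Psi_1\ra=t\la\Phi_0|E_\phi Q|\Psi\ra=t\la\Phi|E_\phi Q|\Psi\ra+O(\sqrt t\,\theta).
\end{equation}
For the third, write $\Psi_0=\phi^{\otimes t}\otimes\Omega$. The term equals $(t-1)\la\Phi|b'\otimes\phi^{\otimes t-2}\otimes\Omega\ra$. By the symmetry of $\Phi$, we may average the right-hand vector over the $T-t+1$ ways of exchanging factor $2$ with a factor in $\{2,t+1,\dots,T\}$. Each of these vectors has squared norm at most $\|b\|^2$. Two different ones have inner product
\[
\sum_is_i^2\,\|(\la f_i|\otimes I)\Omega\|^2\le\frac{\|b\|^2}{t^2}\cdot\frac{2K}{T-t}.
\]
Since $(t-1)^2\|b\|^2\le2$ and $K\ge t^2$, we get $|\la\Phi_1|E|\Psi_0\ra|^2=O(K/(t^2T))$. Combining this with Eqs.~\eqref{eq:derivs}--\eqref{eq:first},
\[
|\la\Phi|D-L|\Psi\ra|^2=O(K/T+t^3\theta^2).
\]
Finally, $t^3\theta^2=64t^5K^2/T^2=O(K/T)$.
\end{proof}

\subsection{A test that counts defects}

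Let $w$ be a unit vector parallel to $u$, with $w=\phi$ if $u=0$. In either case $w\perp U$. We compare the output of $D$ with a reference copy of $w$, held in one more factor. Let $\mathrm{SWAP}$ exchange this factor with the first one. Define
\[
X=\sqrt\eps\,(I-\mathrm{SWAP})(D\otimes I)\big|_{\Sym^T\otimes\cH},\qquad M=X^\dagger X(I+X^\dagger X)^{-1}.
\]
Then $0\preceq M\preceq I$ on $\Sym^T\otimes\cH$, and $M$ does not depend on $\phi$. Let $V=L(U)\subseteq\phi^\perp$. Since $L$ is invertible on $\phi^\perp$, the subspace $V$ has codimension at most $t^2+2$ in $\cH$.

\begin{lemma}\label{lem:test}
For a unit vector $\Psi\in\Sym^T$, let $\mu(\Psi)=\la\Psi\otimes w|M|\Psi\otimes w\ra$. Then $\mu(\phi^{\otimes T})=O(m/T)$, and for every such $\Psi$,
\[
\la\Psi|\min(\cN_V,m)|\Psi\ra\le O(\eps)\cdot\big(T\mu(\Psi)+\la\Psi|\cN|\Psi\ra+m\big).
\]
\end{lemma}
\begin{proof}
The operator $I-\mathrm{SWAP}$ annihilates $u\otimes\phi^{\otimes T-1}\otimes w$. So the first claim follows from $M\preceq X^\dagger X$ and Lemma~\ref{lem:linear}(a).

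For the second, let $\mu=\mu(\Psi)$, $v=\Psi\otimes w$ and $v'=(I+X^\dagger X)^{-1}v$. The identity $\frac{x^2}{(1+x)^2}+\frac x{(1+x)^2}=\frac x{1+x}$ gives
\[
\|v-v'\|^2+\|Xv'\|^2=\mu.
\]
Write $v'=\Psi'\otimes w+r$, with $\Psi'\in\Sym^T$ and $r\in\Sym^T\otimes w^\perp$. Then $\|\Psi'\|\le1$, and $\|\Psi-\Psi'\|$ and $\|r\|$ are at most $\sqrt\mu$.

Apply the contraction $P_U\Pi\otimes\la w|$ to $Xv'$. The identity term of $X$ contributes $\sqrt\eps P_U\Pi D\Psi'$. In the $\mathrm{SWAP}$ term, $P_U$ acts on the reference factor and annihilates $\Psi'\otimes w$. What remains has norm at most $\sqrt\eps\|(\Pi D\otimes I)r\|\le\sqrt\mu$, by Lemma~\ref{lem:linear}(b). Hence $\|P_U\Pi D\Psi'\|^2\le4\mu/\eps$, and Lemma~\ref{lem:linear}(c) gives
\[
\|P_UL\Pi\Psi'\|^2=O(\mu/\eps+K/T).
\]
Since $\phi$ is curved, $L$ maps $U$ onto $V$ with all singular values at least $1/(32\eps)$. So $P_V\preceq(32\eps)^2LP_UL$. By the symmetry of $\Psi'$,
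\[
\la\Psi'|\cN_V\mathbf 1[\cN\le K+1]|\Psi'\ra=T\|P_V\Pi\Psi'\|^2=O(\eps T\mu+\eps^2K)=O(\eps T\mu+\eps m).
\]
Let $Z=\min(\cN_V,m)\mathbf 1[\cN\le K]$. As $m\le\eps T$,
\[
\la\Psi|Z|\Psi\ra\le2\la\Psi'|Z|\Psi'\ra+2m\mu=O(\eps T\mu+\eps m).
\]
The lemma follows, because $\min(\cN_V,m)\preceq Z+m\mathbf 1[\cN>K]\preceq Z+\eps\cN$.
\end{proof}

\subsection{The entropy bound}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Replace each member of $\cP$ by the curved state from Lemma~\ref{lem:curved}. The new set has the same size and is $(\sigma/4)$-separated. Below, $\phi$ is a uniformly random member of it, and $\rho_j$ and $S_j$ refer to it. The objects $w$, $V$, $\cN$ and $\cN_V$ depend on $\phi$.

Let a register $W$ hold $\phi\otimes w$, alongside $2t^{10}$ further copies of $\phi$. The mutual information between $W$ and these copies is at most $2\log\dim W\le4n$. Split the last $t^{10}$ copies into blocks of size $m$. By the chain rule there is a $T\in(t^{10},2t^{10}]$ with
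\[
I(W:B|A)\le8nm/T,
\]
where $A$ consists of the first $T-m$ copies and $B$ of the next $m$.

Let $\mathcal R$ be the map of Fact~\ref{fact:petz}, and put $\tau_\phi=\mathcal R(|\phi\ra\la\phi|^{\otimes T-m})$. By the form of $\mathcal R$, each $\tau_\phi$ is a density matrix on $\Sym^T$ of rank at most $2^{nm}$, and $\EE\tau_\phi=\rho_T$. A channel cannot increase the Holevo information, so
\begin{equation}\label{eq:holevo}
S_T-S_{T-m}\le\EE\,S(\tau_\phi).
\end{equation}

We apply Eq.~\eqref{eq:transfer} twice. First take the swap test between the copy of $\phi$ in $W$ and the first factor. It never fails on the true state, and it fails with probability $\EE\Tr(\cN\tau_\phi)/(2T)$ on the recovered state. Hence $\EE\Tr(\cN\tau_\phi)=O(nm)$. Next take $M$, with the copy of $w$ in $W$ as the reference. Its expectation is $O(m/T)$ on the true state, and therefore $O(nm/T)$ on the recovered state. Applying Lemma~\ref{lem:test} to the eigenvectors of $\tau_\phi$ and averaging,
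\begin{equation}\label{eq:few}
\EE\Tr\big(\min(\cN_V,m)\tau_\phi\big)=O(\eps nm).
\end{equation}

Now dephase $\tau_\phi$ with respect to the at most $T+1$ eigenspaces of $\cN_V$. This cannot decrease its entropy. The eigenspace $\cN_V=j$ in $\Sym^T$ is isomorphic to $\Sym^{T-j}(V^\perp)\otimes\Sym^j(V)$, so it has dimension at most $(T+1)^{t^2+2}2^{nj}$. Each block of the dephased state also has rank at most $2^{nm}$. Therefore
\[
S(\tau_\phi)\le(t^2+3)\log(T+1)+n\Tr\big(\min(\cN_V,m)\tau_\phi\big).
\]
The first term is $O(t^3)=O(\eps m)$. With Eqs.~\eqref{eq:holevo} and~\eqref{eq:few}, we obtain $S_T-S_{T-m}=O(\eps n^2m)$. This is at most $\sigma m/8$ when $c_0$ is small enough. Lemma~\ref{lem:growth} gives $\log|\cP|\le2nT+3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
Let $\eps=c_0\sigma/n^2$, and suppose $|\sum_x\phi_x^2|^2=1-4\eps$. Choose the phase of $\phi$ so that $\sum_x\phi_x^2\ge0$. Then $\phi=a+ib$ with $a,b$ real and orthogonal, and $\|a\|^2-\|b\|^2=\sqrt{1-4\eps}$. The fidelity of $\phi$ with any real state is at most $\|a\|^2\le1-\eps$, so the tester accepts $\phi$ with probability at most $1/3$. Thus condition (R) holds for every $\psi\in\C$.

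Let $\cP$ be a maximal $\sigma$-separated subset of $\C$. By Proposition~\ref{prop:local}, $\log|\cP|\le\poly(n,t,1/\sigma)$. Every state in $\C$ has fidelity above $1-\sigma$ with a member of $\cP$. Estimate all these fidelities to error $\sigma$ using Fact~\ref{fact:shadow}, and output the member with the largest estimate.
\end{proof}

\section{Constant accuracy and unentangled proofs}\label{sec:const}

In this section we prove Theorem~\ref{thm:main}. Let $\eps=\sigma/100$, and let $p(x,\pi)$ be the acceptance probability on input $x$ and proof $\pi$. Distinct members of $\C$ are at distance at least $10\sqrt\eps$.

\subsection{The center of a cluster}

For $\psi\in\C$, let $B_\psi$ be the compact set of pairs $(x,\pi)$ with $\dist(x,\psi)\le\sqrt\eps$. For a probability measure $\nu$ on pairs, define
\[
\varrho_\nu=\EE_\nu|x\ra\la x|,\qquad\mathsf{score}(\nu)=\EE_\nu\,p(x,\pi)-\Tr\varrho_\nu^2.
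\]
Let $\nu_\psi$ maximize the score among measures on $B_\psi$. Write $g_\psi$ for its score and $\varrho_\psi$ for its average state. Let $a_\psi$ be the largest eigenvalue of $\varrho_\psi$, and $c_\psi$ a corresponding unit eigenvector.

\begin{lemma}\label{lem:center}
The following hold for every $\psi\in\C$.
\begin{enumerate}
\item[(a)] Every measure $\nu$ on $B_\psi$ has $\mathsf{score}(\nu)\le g_\psi-\|\varrho_\nu-\varrho_\psi\|_2^2$.
\item[(b)] For every $k$ there are $k$ pairs in $B_\psi$, each with $p>1/2$, whose empirical measure has score at least $g_\psi-1/k$.
\item[(c)] Every state $y$ has $\la y|\varrho_\psi|y\ra\le a_\psi-\dist(y,c_\psi)^2/2$. Moreover, $\dist(c_\psi,\psi)^2\le2\eps$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $h(x,\pi)=p(x,\pi)-2\la x|\varrho_\psi|x\ra$. Expanding the square gives
\[
\mathsf{score}(\nu)-g_\psi=\EE_\nu h-\EE_{\nu_\psi}h-\|\varrho_\nu-\varrho_\psi\|_2^2.
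\]
Apply this to $(1-\alpha)\nu_\psi+\alpha\nu$ and let $\alpha\to0$. We find $\EE_\nu h\le\EE_{\nu_\psi}h$ for every $\nu$ on $B_\psi$, which proves (a).

It also shows that every pair $(x,\pi)$ in the support of $\nu_\psi$ maximizes $h$ on $B_\psi$. Compare such a pair with $\psi$ and its honest proof. Since $\la x|\varrho_\psi|x\ra\ge1-4\eps$, we get $p(x,\pi)\ge2/3-8\eps>1/2$. The empirical measure of $k$ independent samples from $\nu_\psi$ has expected score at least $g_\psi-1/k$. This proves (b).

Finally, $a_\psi\ge\la\psi|\varrho_\psi|\psi\ra\ge1-\eps$, so the other eigenvalues are at most $\eps\le a_\psi-1/2$. This gives the first claim in (c), and taking $y=\psi$ gives the second.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $k\ge8/\eps$ be an integer, to be fixed below. By the pigeonhole principle there is a subset $\C'\subseteq\C$, of size $\Omega(|\C|/k^2)$, on which each of $g_\psi$ and $a_\psi$ varies by at most $1/k$.

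\paragraph{The new states.} Let $\cH'$ be the direct sum of $k+1$ copies of the input space and $k$ copies of the proof space. Its dimension is at most $2^{n'}$, where $n'=n+s+\lceil\log_2(2k+1)\rceil$. If no component of a state $\Theta\in\cH'$ vanishes, denote its normalized components by $y,x_1,\dots,x_k,\pi_1,\dots,\pi_k$. The \emph{profile} of $\Theta$ is the list consisting of the squared norm of its $y$-component and the numbers
\[
p(x_j,\pi_j),\qquad|\la x_i|x_j\ra|^2,\qquad|\la y|x_j\ra|^2\qquad(i,j\in[k]).
\]
For $\psi\in\C'$, let $\Theta_\psi$ have $y=c_\psi$ and the pairs $(x_j,\pi_j)$ from Lemma~\ref{lem:center}(b). Give the $y$-component squared norm $1-1/k$, and each other component squared norm $1/(2k^2)$. We identify the input space with the first summand, so that $\dist(\Theta_\psi,\psi)\le k^{-1/2}+\sqrt{2\eps}$. It follows that the states $\Theta_\psi$ are $(\sigma/4)$-separated.

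\paragraph{The new test.} Take $t'=t\cdot\poly(k)$ copies of $\Theta$, and measure which summand each one lies in. This yields copies of the normalized components. Reject if some component appears too rarely for the next step. Otherwise, estimate every entry of the profile to error $1/k$, with total failure probability at most $1/10$. This is done by counting outcomes, running the original tester, and running swap tests. Accept if the estimates are entrywise within $1/k$ of the profile of $\Theta_{\psi'}$ for some $\psi'\in\C'$. For a large enough polynomial, every $\Theta_\psi$ is accepted with probability at least $2/3$.

\begin{lemma}\label{lem:sharp}
There is a constant $C$ with the following property. If $\psi\in\C'$, $\dist(\Theta,\Theta_\psi)\le\sqrt\eps/2$, and $\Theta$ is accepted with probability above $1/3$, then $\dist(\Theta,\Theta_\psi)^2\le C/\sqrt k$.
\end{lemma}
\begin{proof}
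No component of $\Theta$ vanishes, and its profile is within $2/k$ of that of some $\Theta_{\psi'}$ with $\psi'\in\C'$. In particular $\dist(\Theta,y)^2\le3/k$, so
\[
\dist(y,\psi)\le\sqrt{3/k}+\sqrt\eps/2+k^{-1/2}+\sqrt{2\eps}\le3\sqrt\eps.
\]
Comparing profiles also gives $\dist(y,x_j)^2\le(\sqrt{2\eps}+\sqrt\eps)^2+2/k\le9\eps$. So $x_j$ is within $6\sqrt\eps$ of $\psi$, and at distance at least $4\sqrt\eps$ from every other member of $\C$. On the other hand, $p(x_j,\pi_j)>1/2-2/k>1/3$, so $x_j$ is not $\eps$-far from $\C$. Hence $(x_j,\pi_j)\in B_\psi$ for all $j$.

Let $\nu$ and $\nu'$ be the empirical measures of the pairs in $\Theta$ and in $\Theta_{\psi'}$. Each of the two terms of the score is an average of profile entries, so
\[
\mathsf{score}(\nu)\ge\mathsf{score}(\nu')-4/k\ge g_{\psi'}-5/k\ge g_\psi-6/k.
\]
By Lemma~\ref{lem:center}(a), both $\|\varrho_\nu-\varrho_\psi\|_2$ and $\|\varrho_{\nu'}-\varrho_{\psi'}\|_2$ are $O(k^{-1/2})$. The number $\la y|\varrho_\nu|y\ra$ is also an average of profile entries. Therefore
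\[
\la y|\varrho_\psi|y\ra\ge\la c_{\psi'}|\varrho_{\nu'}|c_{\psi'}\ra-O(k^{-1/2})\ge a_{\psi'}-O(k^{-1/2})\ge a_\psi-O(k^{-1/2}).
\]
Lemma~\ref{lem:center}(c) gives $\dist(y,c_\psi)^2=O(k^{-1/2})$. The claim follows from the triangle inequality.
\end{proof}

Put $\eta=C/\sqrt k$, and take $k=\lceil C'((n+s)/\sigma)^5\rceil$ for a large constant $C'$. Then $4\eta\le\eps/4$ and $\eta\le c_0\sigma/(4n'^2)$. By Lemma~\ref{lem:sharp}, every $\Theta$ with $\dist(\Theta,\Theta_\psi)^2=4\eta$ is accepted with probability at most $1/3$. This is condition (I) of Proposition~\ref{prop:local}, with accuracy $\eta$. Hence
\[
\log|\C|\le\log|\C'|+O(\log k)=O\big(n'(t'+1/\eta)^{10}\big)=\poly(n,s,t,1/\sigma).
\]
To learn a member of $\C$, estimate its fidelity with every member to error $\sigma/3$ using Fact~\ref{fact:shadow}. This concludes the proof of Theorem~\ref{thm:main}.\qed

\section{Phase states of linear codes}\label{sec:linear}

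In this section we prove the two parts of Theorem~\ref{thm:linear}.

\subsection{Upper bound}

Assume $\delta<1$. By repeating the tester, which multiplies $t$ by a constant, we may assume that its error is at most $\delta/4$. Each $x\in[N]$ defines a character $h(x):f\mapsto e^{2\pi if(x)/q}$ of $\cF$. We write the character group additively. Let $x_1,x_2,\dots$ be independent and uniform, and let $Y_j=h(x_1)+\dots+h(x_j)$ have law $P_j$. The increments
\[
\Delta_j=H(Y_j)-H(Y_{j-1})=I(x_1:Y_j)
\]
lie in $[0,n]$, and they are nonincreasing by data processing.

For $T\ge t$, let $\mu_y$ and $\nu_y$ be the laws of $(x_1,\dots,x_t)$ and of $x_1$, given $Y_T=y$. Averaging over $y\sim P_T$,
\[
\EE_y\,\mathrm{KL}(\mu_y\|\nu_y^{\otimes t})=H(Y_T)-H(Y_{T-t})-t\Delta_T\le t(\Delta_{T-t+1}-\Delta_T).
\]
The sum of the right side over $T=t,2t,\dots,rt$ is at most $tn$. Take $r=\lceil16tn/\delta^2\rceil$. Then for some $T\le rt=O(nt^2)$ the average divergence is at most $\delta^2/16$. Fix this $T$.

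Define $|\phi_y\ra=\sum_x\sqrt{\nu_y(x)}|x\ra$ and $|\Phi_y\ra=\sum_{\mathbf x}\sqrt{\mu_y(\mathbf x)}|\mathbf x\ra$. Jensen's inequality gives $\dist(\Phi_y,\phi_y^{\otimes t})^2\le\mathrm{KL}(\mu_y\|\nu_y^{\otimes t})$. So the average trace distance between these two states is at most $\delta/4$.

Let $Z_f$ be the diagonal unitary with $Z_f\psi_0=\psi_f$. We claim that, for uniform $f\in\cF$,
\[
\EE_{f,y}\,Z_f^{\otimes t}|\Phi_y\ra\la\Phi_y|(Z_f^\dagger)^{\otimes t}=\EE_f|\psi_f\ra\la\psi_f|^{\otimes t}.
\]
On both sides, the $(\mathbf x,\mathbf x')$ entry vanishes unless $\sum_ih(x_i)=\sum_ih(x_i')$. In that case $\mu_y(\mathbf x)=\mu_y(\mathbf x')$ for every $y$, and both entries equal $\EE_y\mu_y(\mathbf x)=N^{-t}$.

It follows that the tester accepts $Z_f\phi_y$ with average probability at least $1-\delta/2$. So $Z_f\phi_y$ is $\eps$-far from the class with probability at most $\delta$. The class is invariant under $Z_f$, and the nonnegative vector $\phi_y$ is closest to $\psi_0$. Since $\nu_y(x)=P_{T-1}(y-h(x))/(NP_T(y))$, we obtain
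\begin{equation}\label{eq:conv}
1-\eps-\delta\le\EE_y|\la\psi_0|\phi_y\ra|^2=\sum_y\Big(\EE_x\sqrt{P_{T-1}(y-h(x))}\Big)^2.
\end{equation}

The learner applies the pretty good measurement to $T-1$ copies. Grouping tuples by the sum of their characters gives $\psi_f^{\otimes T-1}=\sum_y\sqrt{P_{T-1}(y)}\,y(f)|e_y\ra$, for orthonormal vectors $e_y$ that do not depend on $f$. A Fourier measurement on the label $y$ returns $g\in\cF$ with probability $|\cF|^{-1}|\sum_y\sqrt{P_{T-1}(y)}\,y(f-g)|^2$. Its expected fidelity is
\[
\frac1{|\cF|}\sum_{e\in\cF}\Big|\sum_y\sqrt{P_{T-1}(y)}\,y(e)\Big|^2\,\big|\EE_x\,h(x)(e)\big|^2.
\]
By Parseval's identity, this equals the right side of Eq.~\eqref{eq:conv}.\qed

\subsection{The square is necessary}

Let $\cF=\ZZ_2^N$. Let $\Lambda$ project onto the vectors $\sum_x\alpha_x|x,x\ra$ with $\sum_x\alpha_x=0$. It annihilates every $\psi_f^{\otimes2}$. For a general state $\phi$, choose its phase so that $\beta=\sum_x\phi_x^2\ge0$. Then $\Lambda\phi^{\otimes2}$ has coefficients $\alpha_x=\phi_x^2-\beta/N$. Put $R=\sum_x|\alpha_x|^2$.

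We have $1-\beta\le\sum_x|\alpha_x|\le\sqrt{NR}$. Every complex number $v$ satisfies $\min_\pm|v\pm1|\le|v^2-1|$. Applying this to $v=\sqrt N\phi_x$, we find an $f$ with
\[
\dist(\phi,\psi_f)^2\le\|\phi-\psi_f\|^2\le N\sum_x|\phi_x^2-1/N|^2=NR+(1-\beta)^2\le2NR.
\]
So $R\ge\eps/(2N)$ when $\phi$ is $\eps$-far.

The tester measures $H=\sum_{i<j}\Lambda_{ij}$ on $t$ copies and accepts on outcome zero. It always accepts a phase state. On $\phi^{\otimes t}$ we have $\la H\ra=\binom t2R$, $\la\Lambda_{12}\Lambda_{34}\ra=R^2$, and
\[
\la\Lambda_{12}\Lambda_{13}\ra=\sum_x|\alpha_x|^2|\phi_x|^2\le R\,(1/N+\sqrt R).
\]
By Chebyshev's inequality, the acceptance probability is $O\big(\frac1{t^2R}+\frac1{tNR}+\frac1{t\sqrt R}\big)$. This is at most $1/3$ for a suitable $t=O(\sqrt N/\eps)$.

For the lower bound, a learner with expected fidelity $1/2$ reaches fidelity $1/4$ with probability at least $1/3$. By Hoeffding's inequality, a fixed output $\psi_g$ has fidelity at least $1/4$ with at most a $2e^{-N/8}$ fraction of the states $\psi_f$. The traces of the learner's measurement operators on $\Sym^T$ sum to $\binom{N+T-1}T$. So $\binom{N+T-1}T\cdot2e^{-N/8}\ge1/3$, which forces $T=\Omega(N)$.\qed

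\section{Applications}\label{sec:app}

\subsection{Dense families and unentangled provers}

Taking $\sigma=1/2$ in Theorem~\ref{thm:main} proves Conjecture~1.10 of~\cite{AAGW}. It is enough to have a tester for one constant accuracy.

\begin{corollary}
No set of $2^{2^n}$ states on $\poly(n)$ qubits, with pairwise fidelity at most $1/2$, has a $(1/200)$-tester that uses $\poly(n)$ copies. This remains true if the tester receives unentangled proofs of $\poly(n)$ qubits.
\end{corollary}

For degree-$d$ phase states without proofs, the lower bound of~\cite{AAGW} has a better exponent than Theorem~\ref{thm:main} gives. However, classical low-degree tests often use auxiliary tables, such as the restrictions of the polynomial to lines or planes. Our theorem shows that no quantum version of such tables gives an efficient test.

\begin{corollary}
Any $(2^{-d}/100)$-tester for $n$-qubit degree-$d$ phase states that uses $t$ copies and unentangled proofs of $s$ qubits has $t+s\ge\binom nd^{\Omega(1)}/(n2^d)$.
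\end{corollary}
\begin{proof}
A nonconstant polynomial of degree at most $d$ takes each value on at least a $2^{-d}$ fraction of inputs. So the class is $2^{-d}$-separated. It has at least $2^{\binom nd}$ members, and Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Classes of Boolean functions}

\begin{corollary}
For each $n$, let $\C_n$ be the set of phase states of an arbitrary class of Boolean functions on $n$ bits. The following are equivalent.
\begin{enumerate}
\item For every $\eps$, $\C_n$ has an $\eps$-tester that uses $\poly(n,1/\eps)$ copies.
\item For every $\eps$, a member of $\C_n$ with fidelity at least $1-\eps$ with the input can be learned from $\poly(n,1/\eps)$ copies.
\end{enumerate}
The same holds for the quantum examples $2^{-n/2}\sum_x|x,f(x)\ra$.
\end{corollary}
\begin{proof}
All these states are real, so Theorem~\ref{thm:real} shows that (1) implies (2). The converse is the argument of~\cite{ABDY}. Run the learner a constant number of times with accuracy $\eps/2$. Check each hypothesis by projecting $O(1/\eps)$ fresh copies onto it, which distinguishes fidelity at least $1-\eps/2$ from fidelity at most $1-\eps$. Accept if some hypothesis passes.
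\end{proof}

\end{document}
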